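\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Short Proofs for Machine Learning-Assisted\\ High-Dimensional Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse covariance and precision matrices can be estimated by the linearized alternating direction method of multipliers (LADMM). Tian, Yang, Lian, Zhang and Peng made its parameters learnable. Their main theorem says that, from almost every state, some learned step ends closer to a given KKT point than the LADMM step does. We prove this in a few lines. LADMM cannot reach the KKT point in one step unless the multiplier is already correct, whereas an explicit learned step comes arbitrarily close to it. The exceptional set is a finite union of hyperplanes, and the error can be reduced by any factor. The proof needs no restriction on the penalty, and it covers soft thresholding, which the original bijectivity hypothesis excludes. We also derive the accompanying theorems on convergence, monotonicity and linear rate from one inequality, obtained by expanding squares twice.
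\end{abstract}

\section{Introduction}\label{sec1}

Penalized estimators of large covariance and precision matrices are defined by convex programs with a sparsity penalty and an eigenvalue constraint \cite{friedman,xue}. Splitting methods such as LADMM \cite{lin} treat these two features in separate steps. Learning-based optimization \cite{gregor} turns the steps into network layers with trainable parameters. Xie et al.\ \cite{xie} analyzed such a version of LADMM, and Tian et al.\ \cite{tian} developed one for matrix estimation. Theorems 4.1--4.4 of \cite{tian} give convergence, monotonicity and a linear rate. They lead up to Theorem 4.5, the superiority of the learned step, which that paper singles out and which we take as its main theorem.

For superiority, the closest predecessor is a lemma in \cite[Section 4.3]{xie}, which perturbs the classical parameters when a proximal map is bijective. The proof in \cite{tian} is perturbative. It finds a direction in which the error of the LADMM output decreases, realizes a small move in that direction by solving for an entrywise step size, and compares the two squared errors. This excludes the zero sets of certain nonlinear functions of the state, which are asserted without proof to have measure zero. In a different setting, Ran \cite{ran} showed that a metric depending on the solution can solve an $\ell_1$ problem in one iteration from a zero start.

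For convergence, the learned scheme is a proximal ADMM with a variable metric. Such methods have been analyzed through variational inequalities \cite{he,xie}, a hybrid extragradient framework \cite{goncalves}, and monotonicity of subdifferentials \cite{banert}. The step from an error bound to a linear rate is also standard; see \cite{ding} for a recent short treatment.

In this paper, we prove superiority without estimating the LADMM error or perturbing the LADMM step. With penalty $1/t$, a gap of order $t$ between the two primal variables is enough to put the multiplier exactly on its target. The learned error is then of order $t$, and all we need to know about the LADMM error is that it is not zero. We borrow from \cite{tian} the device of solving for a step size by entrywise division. The descent direction, the comparison of squares and the nonlinear exceptional set are no longer needed.

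We also give self-contained proofs of the other four theorems. Here the ingredients are classical: a descent inequality of the kind used in \cite{banert,goncalves}, the Douglas--Rachford variable \cite{eckstein}, and Opial's argument with a variable metric \cite{opial,combettes}. Our contribution to this part is a shorter arrangement, together with the observation that the rate theorem holds however slowly the parameters converge.

Section \ref{sec2} sets up the problems and the iterations. Section \ref{sec3} states the results, and Section \ref{sec4} concludes. All proofs are in Appendix \ref{app}; the main one, in Section \ref{main}, can be read independently of those before it.

\section{High-dimensional covariance and precision matrix estimation}\label{sec2}

Throughout, \emph{products, quotients and inequalities of matrices are entrywise}, and a scalar stands for a constant matrix. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and put $\|A\|_W^2=\langle A,WA\rangle$ for $W\ge0$. Consider
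\begin{equation}\label{problem}
\min_{X,Y\in\mathbb R^{p\times p}} F(X)+G(Y)\qquad\text{s.t. } X=Y,
\end{equation}
with $F$ and $G$ proper, closed and convex. Both estimation problems have $G(Y)=\lambda\|Y\|_{1,\mathrm{off}}=\lambda\sum_{i\ne j}|Y_{ij}|$. Given a sample covariance $S$, one takes $F(X)=\frac12\|X-S\|_F^2$ for the covariance matrix and $F(X)=\langle S,X\rangle-\log\det X$ for the precision matrix, each restricted to $X\succeq\epsilon I$. We work with general $F$ and $G$. As in \cite{tian}, the set of Karush--Kuhn--Tucker (KKT) points
\[
\Omega^*=\{(X^*,Y^*,V^*):\ X^*=Y^*,\ -V^*\in\partial F(X^*),\ V^*\in\partial G(Y^*)\}
\]
is taken to be nonempty.

One step of the re-parameterized LADMM sends $\omega=(X,Y,V)$ to $\omega^+=(X^+,Y^+,V^+)$, where
\begin{equation}\label{step}
\left\{
\begin{aligned}
X^+&=\eta\big(X-\alpha(V+\gamma(X-Y))\big),\\
Y^+&=\xi\big(Y+\beta(V+\gamma(X^+-Y))\big),\\
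V^+&=V+\gamma(X^+-Y^+).
\end{aligned}
\right.
\end{equation}
The matrices $\alpha,\beta,\gamma$ and the blocks $\eta,\xi:\mathbb R^{p\times p}\to\mathbb R^{p\times p}$ are learnable. The model for a block is the weighted proximal map $\prox_{wF}(M)=\argmin_X\{F(X)+\frac12\|X-M\|_{1/w}^2\}$, with $w>0$. Its optimality condition is
\begin{equation}\label{prox}
X=\prox_{wF}(M)\iff M\in X+w\,\partial F(X).
\end{equation}
Besides \eqref{prox}, we use only these textbook facts \cite{rock}: the subdifferential of a proper closed convex function is monotone, has a closed graph, and is nowhere empty if the function is finite.

Two special cases of \eqref{step} matter below. Both have $\eta=\prox_{\alpha F}$ and $\xi=\prox_{\beta G}$.
\begin{itemize}
\item \emph{LADMM} uses $\alpha=1/(\rho\phi_1)$, $\beta=1/(\rho\phi_2)$ and $\gamma=\rho$, with scalars $\rho,\phi_1,\phi_2>0$.
\item The \emph{weighted scheme} uses, at step $k$, a pair $(\alpha_k,\beta_k)\in\mathcal S=\{(\alpha,\beta):0<\alpha<\beta\}$ and $\gamma_k=1/\beta_k$. We write it as $\omega_{k+1}=\mathcal T(\alpha_k,\beta_k)(\omega_k)$.
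\end{itemize}
Everything below holds equally in the space of symmetric matrices, with symmetric parameters.

\section{Theoretical Properties}\label{sec3}

Theorems \ref{t1}--\ref{t5} correspond, in order, to Theorems 4.1--4.5 of \cite{tian}.

\subsection{Convergence properties of algorithms}

For positive $\alpha,\beta,\gamma$, set
\[
P=\frac1\alpha-\gamma,\qquad Q=\frac1\beta-\gamma,\qquad
\|\omega\|_H^2=\|X\|_P^2+\|Y\|_{1/\beta}^2+\|V\|_{1/\gamma}^2 .
\]
We identify $H$ with its array of weights $(P,1/\beta,1/\gamma)$, and $\|H\|$ is the largest absolute value of a weight. A subscript $k$ refers to the parameters of step $k$. For the weighted scheme, $H_k$ is the metric used in \cite{tian}.

\begin{theorem}[Convergence of LADMM]\label{t1}
For $\phi_1,\phi_2>1$, the LADMM iterates converge to a point of $\Omega^*$.
\end{theorem}

\begin{theorem}[Convergence of re-parameterized LADMM]\label{t2}
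Suppose that $0<c\le H_k\le C$ for scalars $c,C$, and that $\sum_k\|H_{k+1}-H_k\|<\infty$. Then the iterates of the weighted scheme converge to a point of $\Omega^*$.
\end{theorem}

Every constant schedule in $\mathcal S$ qualifies, which gives the existence statement of \cite{tian}. So do the schedules used in its proof, which converge in $\mathcal S$ with $\|H_{k+1}-H_k\|=O(k^{-2})$.

For the next two results, let $\{\omega_k\}$ come from the weighted scheme and put $d_k=\dist_{H_k}(\omega_k,\Omega^*)$. Call the schedule \emph{monotone} if $\beta_k$ is constant and $\alpha_k$ is nondecreasing.

\begin{theorem}[Monotonicity of re-parameterized LADMM]\label{t3}
For every monotone schedule, $d_{k+1}\le d_k$ for all $k\ge0$.
\end{theorem}

\begin{theorem}[Convergence rate of re-parameterized LADMM]\label{t4}
Let $(\alpha_k,\beta_k)\to(\alpha^*,\beta^*)\in\mathcal S$, with limiting metric $H^*$, and put $\bar\omega_{k+1}=\mathcal T(\alpha^*,\beta^*)(\omega_k)$. Suppose that, for some $\kappa>0$ and all large $k$,
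\begin{equation}\label{eb}
\dist_{H^*}^2(\bar\omega_{k+1},\Omega^*)\le\frac{\kappa}{16}\|\bar\omega_{k+1}-\omega_k\|_{H^*}^2 .
\end{equation}
Then for each $\theta\in\big(\frac{\kappa}{16+\kappa},1\big)$ we have $d_{k+1}^2\le\theta d_k^2$ for all large $k$. If the schedule is monotone, some $\theta<1$ works for all $k\ge1$, and also for $k=0$ when $V_0\in\partial G(Y_0)$.
\end{theorem}

The proof in \cite{tian} needs the parameters to converge sufficiently fast; here any speed will do. The condition on $V_0$, which is used tacitly there, concerns only the first step.

\subsection{Superiority of the learned step}

Given a state $\omega=(X,Y,V)$, let $\widetilde\omega$ be the result of one LADMM step and $\widehat\omega$ the result of one step \eqref{step}. The following assumption lets us choose the exceptional set independently of the KKT point.

\begin{assumption}\label{as}
Either $G=\lambda\|\cdot\|_{1,\mathrm{off}}$, or $\prox_{wG}$ is injective.
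\end{assumption}

By \eqref{prox}, injectivity means that $\partial G$ has at most one element at each point, so it does not depend on $w$. The first alternative holds in both estimation problems, whatever the blocks. The second holds for general $F,G$ when the blocks are bijective proximal maps, as in the proof in \cite{tian}.

\begin{theorem}[Superiority of re-parameterized LADMM]\label{t5}
Let $\rho,\phi_1,\phi_2>0$ and $\omega^*\in\Omega^*$. Fix any blocks such that $\xi$ is onto and $X^*$ is in the range of $\eta$. If $V\ne V^*$ and $V$ has no zero entry, then for every $\delta>0$ there are $\alpha,\beta\in\mathbb R^{p\times p}$ and $\gamma>0$ such that
\[
\|\widehat\omega-\omega^*\|_F<\delta\,\|\widetilde\omega-\omega^*\|_F .
\]
Under Assumption \ref{as}, the excluded states, for all $\omega^*\in\Omega^*$ together, lie in a union $\Omega_0$ of at most $p^2+1$ hyperplanes.
\end{theorem}

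Theorem 4.5 of \cite{tian} is the case of bijective blocks, $\rho<1$ and $\delta=1$. The proximal maps of the two estimation problems are not bijective, but they do satisfy our hypothesis. Indeed, \eqref{prox} gives $X^*=\prox_{wF}(X^*-wV^*)$, and it shows that $\prox_{wG}$ is onto when $G$ is finite.

The explicit $\Omega_0$ also closes a gap. The exceptional set in \cite{tian} contains every state at which $V+\rho(\widetilde X-Y)$ has a zero entry. For general $F$ this need not be a null set: if $F=0$ and $\phi_1=1$, that matrix vanishes identically.

As in \cite{tian}, the parameters in Theorem \ref{t5} depend on $\omega^*$, and the statement puts no sign condition on $\alpha$ and $\beta$. The following complement, which the theorem does not need, shows that a strict improvement requires neither negative steps nor a large penalty.

\begin{proposition}[Positive parameters]\label{pos}
Let $\phi_1,\phi_2>1$, let Assumption \ref{as} hold, and keep the blocks of LADMM. For all $\omega$ outside a null set and all $\omega^*\in\Omega^*$, there are positive $\alpha,\beta,\gamma$, arbitrarily close to their LADMM values, with $\|\widehat\omega-\omega^*\|_F<\|\widetilde\omega-\omega^*\|_F$.
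\end{proposition}

\section{Conclusion}\label{sec4}

The learned step beats LADMM because one layer with entrywise parameters can be steered arbitrarily close to a KKT point. This also shows the scope of the superiority theorem. It describes what a layer can express when its parameters may depend on the solution, and it gives no guarantee for parameters trained on other instances. The convergence theorems, in contrast, apply to schedules chosen without knowing the solution.

\appendix
\section{Proofs for Results}\label{app}

\subsection{Proof of Theorems \ref{t1} and \ref{t2}}

Both schemes have $P>0$ and $Q\ge0$. By \eqref{prox}, their steps satisfy
\begin{equation}\label{opt}
P(X-X^+)+\gamma(Y-X^+)-V\in\partial F(X^+),\qquad
Q(Y-Y^+)+V^+\in\partial G(Y^+).
\end{equation}

\begin{lemma}\label{descent}
Put $D=\|X-X^+\|_P^2+\|Y-X^+\|_\gamma^2$. For every $\omega^*\in\Omega^*$,
\[
\|\omega^+-\omega^*\|_H^2+D\le\|\omega-\omega^*\|_H^2 .
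\]
\end{lemma}

\begin{proof}
Lowercase letters denote differences from $\omega^*$, so that $x=X-X^*$, $v^+=V^+-V^*$, and so on. Monotonicity and \eqref{opt} give
\[
\langle x^+,P(x-x^+)+\gamma(y-x^+)-v\rangle\ge0,\qquad
\langle y^+,Q(y-y^+)+v^+\rangle\ge0 .
\]
Call these two numbers $a$ and $b$. The multiplier update says that $z:=x^++v/\gamma$ equals $y^++v^+/\gamma$. Expanding the squares about $x^+$ in the first line below, and about $y^+$ in the second, we get
\begin{align*}
\|x\|_P^2+\|y\|_\gamma^2+\|v\|_{1/\gamma}^2&=\|x^+\|_P^2+\|z\|_\gamma^2+D+2a,\\
\|z\|_\gamma^2+\|y\|_Q^2&=\|y^+\|_{\gamma+Q}^2+\|v^+\|_{1/\gamma}^2+\|y-y^+\|_Q^2+2b .
\end{align*}
Add the two lines, cancel $\|z\|_\gamma^2$, and use $\gamma+Q=1/\beta$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
For LADMM, $H_k$ is constant and positive, so in both cases $H_k$ satisfies the hypotheses of Theorem \ref{t2}. The numbers $\pi_k=\prod_{j\ge k}(1+\|H_{j+1}-H_j\|/c)$ satisfy $1\le\pi_k\le\pi_0<\infty$ and $\pi_{k+1}H_{k+1}\le\pi_kH_k$. Hence, for any $\omega^*\in\Omega^*$, Lemma \ref{descent} gives
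\[
\mathcal E_{k+1}+D_k\le\mathcal E_k,\qquad\text{where }\mathcal E_k=\pi_k\|\omega_k-\omega^*\|_{H_k}^2 .
\]
Thus $\{\omega_k\}$ is bounded and $D_k\to0$. So $X_k-X_{k+1}$ and $Y_k-X_{k+1}$ tend to $0$, and therefore so do $X_k-Y_k$ and $\omega_{k+1}-\omega_k$. Passing to the limit in \eqref{opt} shows that every cluster point lies in $\Omega^*$. Choose one as $\omega^*$. Then $\mathcal E_k$ is nonincreasing and tends to $0$ along a subsequence, so $\omega_k\to\omega^*$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

\begin{proof}
A monotone schedule has $H_{k+1}\le H_k$. By Lemma \ref{descent}, $\|\omega_{k+1}-\omega^*\|_{H_{k+1}}\le\|\omega_k-\omega^*\|_{H_k}$. Take the infimum over $\omega^*\in\Omega^*$.
\end{proof}

\subsection{Proof of Theorem \ref{t4}}

\begin{proof}
Here $Q=0$, so \eqref{opt} gives $V_k\in\partial G(Y_k)$ for $k\ge1$. Consider any step $\omega^+=\mathcal T(\alpha,\beta)(\omega)$ with $V\in\partial G(Y)$. Then $\langle Y^+-Y,V^+-V\rangle\ge0$. Since $X^+-Y=(Y^+-Y)+\beta(V^+-V)$, it follows that $D\ge\|\omega^+-\omega\|_H^2$. Lemma \ref{descent} now yields
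\begin{equation}\label{fejer}
\dist_H^2(\omega^+,\Omega^*)+\|\omega^+-\omega\|_H^2\le\dist_H^2(\omega,\Omega^*).
\end{equation}
For large $k$, write $\omega,\omega^+,\bar\omega$ for $\omega_k,\omega_{k+1},\bar\omega_{k+1}$, and put $d=\dist_{H^*}(\omega,\Omega^*)$. Inequality \eqref{fejer} for the limiting parameters, together with \eqref{eb}, gives
\[
\|\bar\omega-\omega\|_{H^*}\le d,\qquad
\dist_{H^*}^2(\bar\omega,\Omega^*)\le\frac{\kappa}{16+\kappa}\,d^2 .
\]
As $H_k\to H^*>0$, the first claim follows once we show that $\omega^+-\bar\omega=o(d)$. Here $o(d)$ means a quantity of norm at most $\varepsilon_kd$, with $\varepsilon_k\to0$.

The differences $X-\bar X$, $Y-\bar Y$ and $\bar X-\bar Y=\beta^*(\bar V-V)$ are $O(d)$. Apply monotonicity of $\partial F$ to \eqref{opt} for the two steps:
\[
\|X^+-\bar X\|_{1/\alpha_k}^2\le
\big\langle X^+-\bar X,\ (P_k-P^*)(X-\bar X)+(\gamma_k-\gamma^*)(Y-\bar X)\big\rangle .
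\]
Hence $X^+-\bar X=o(d)$. Subtracting the two multiplier updates then gives
\[
(V^+-\bar V)+\gamma_k(Y^+-\bar Y)=\gamma_k(X^+-\bar X)+(\gamma_k-\gamma^*)(\bar X-\bar Y)=o(d).
\]
Since $\langle V^+-\bar V,Y^+-\bar Y\rangle\ge0$, taking $\|\cdot\|_{1/\gamma_k}^2$ shows that both terms on the left are $o(d)$. This proves the first claim.

For a monotone schedule, \eqref{fejer} gives $d_{k+1}^2\le d_k^2-\|\omega_{k+1}-\omega_k\|_{H_k}^2$ whenever $V_k\in\partial G(Y_k)$. If $\omega_{k+1}=\omega_k$, then $X_k=Y_k$, and $\omega_k\in\Omega^*$ by \eqref{opt}. So either $d_{k+1}<d_k$ or both vanish, and we can enlarge $\theta<1$ to cover the finitely many remaining indices.
\end{proof}

\subsection{Proof of Theorem \ref{t5}}\label{main}

\begin{proof}[Proof of the inequality]
If $\widetilde\omega=\omega^*$, then $\widetilde X=\widetilde Y$, so the multiplier did not move and $V=V^*$. This is excluded. Hence $\|\widetilde\omega-\omega^*\|_F>0$.

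For $t>0$, choose $A$ and $B_t$ with $\eta(A)=X^*$ and $\xi(B_t)=X^*+t(V-V^*)$, and set
\[
\gamma=\frac1t,\qquad
\alpha=\frac{X-A}{V+(X-Y)/t},\qquad
\beta=\frac{B_t-Y}{V+(X^*-Y)/t}.
\]
As $V$ has no zero entry, these quotients are defined for all but finitely many $t$. Substitution in \eqref{step} gives
\[
\widehat X=X^*,\qquad \widehat Y=Y^*+t(V-V^*),\qquad \widehat V=V^* .
\]
Thus $\|\widehat\omega-\omega^*\|_F=t\|V-V^*\|_F$, which tends to $0$ with $t$.
\end{proof}

For a given $\omega^*$, the excluded states plainly form a null set. It remains to treat all $\omega^*$ at once.

\begin{proof}[Proof of the last assertion]
It suffices to show that the entry $V^*_{11}$ has the same value $\nu$ at all KKT points, for then we may take
\[
\Omega_0=\{\omega:V_{11}=\nu\}\cup\bigcup_{i,j}\{\omega:V_{ij}=0\}.
\]
Subgradients of $\lambda\|\cdot\|_{1,\mathrm{off}}$ have zero diagonal, so $\nu=0$ in the first case of Assumption \ref{as}. In the second case, let $(X^*,X^*,V^*)$ and $(X',X',V')$ be KKT points. The point $X^*$ minimizes each of $F+\langle V^*,\cdot\rangle$ and $G-\langle V^*,\cdot\rangle$. The point $X'$ minimizes their sum, so it too minimizes each. Thus $V^*$ and $V'$ both lie in $\partial G(X')$, and they are equal.
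\end{proof}

\subsection{Proof of Proposition \ref{pos}}

\begin{proof}
With $\nu$ as above, suppose that none of the four numbers
\begin{equation}\label{four}
\big(V+\rho(X-Y)\big)_{11},\quad
\big(V+\rho(\widetilde X-Y)\big)_{11},\quad
\widetilde V_{11}-V_{11},\quad
\widetilde V_{11}-\nu
\end{equation}
is zero. Starting from the LADMM parameters, replace $\gamma_{11}$ by $\rho+\tau$. Rescale $\alpha_{11}$ and $\beta_{11}$ so that the arguments of $\eta$ and $\xi$ in \eqref{step} keep their values. Since the first two numbers are nonzero, this is possible for small $\tau$, with factors tending to $1$ as $\tau\to0$. The only change in the output is that $\widetilde V_{11}$ moves by $\tau(\widetilde V_{11}-V_{11})/\rho$. For small $\tau$ of the right sign, it moves strictly closer to $\nu=V^*_{11}$.

Proximal maps are continuous, so the states at which a number in \eqref{four} vanishes form a closed set. Let $J$ have a $1$ in position $(1,1)$ and zeros elsewhere, and consider the parallel lines
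\[
s\longmapsto\Big(X-\frac{s}{\phi_1-1}J,\ Y+sJ,\ V\Big).
\]
Along such a line the argument of $\eta$ is constant, and hence so is $\widetilde X$. The first two numbers in \eqref{four} are therefore nonconstant affine functions of $s$. The argument $N$ of $\xi$ moves by $s(1-1/\phi_2)J$, and this makes $\widetilde Y_{11}$ injective in $s$. For off-diagonal soft thresholding, the reason is that $\widetilde Y_{11}=N_{11}$. For injective $\xi$, two distinct values $N,N'$ satisfy, by \eqref{prox} and monotonicity,
\[
0<\|\xi(N)-\xi(N')\|_F^2\le\langle\xi(N)-\xi(N'),N-N'\rangle
=\big(\xi(N)-\xi(N')\big)_{11}(N-N')_{11}.
\]
So $\widetilde V_{11}=V_{11}+\rho(\widetilde X-\widetilde Y)_{11}$ is injective in $s$ as well. The closed set meets each line in at most four points, and it is null by Fubini's theorem.
\end{proof}

\end{document}
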